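\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defi}{Definition}
\newcommand{\ISCI}{\mathsf{ISCI}}
\newcommand{\SC}{\mathsf{SC_{ISCI}}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\val}[1]{[\![#1]\!]}

\title{Optimal Bounds for the Extended Subformula Property in Intuitionistic Sentential Logic with Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the formulas in a proof must be in the sequent calculus $\SC$ of Tomczyk and Leszczyńska-Jasion for the intuitionistic non-Fregean logic $\ISCI$. Every valid formula of size at most $n$ has a cut-free proof whose formulas have size at most $\frac74n$. Some require size at least $\frac74n-16$, even if cut is allowed. In particular, the extended subformula property stated for this calculus, which permits only size $n$, fails. We also consider keeping the original definition of extended subformulas and raising only the size limit in it. For the language with conjunction and disjunction, the least limit that gives completeness is then $\Theta(n\log n)$.
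\end{abstract}

\section{Introduction}

Non-Fregean logics distinguish the truth value of a sentence from the situation it describes. In Suszko's Sentential Calculus with Identity ($\mathsf{SCI}$), sameness of situations is expressed by a connective $\equiv$, which is a congruence and implies equivalence \cite{BS}. The intuitionistic version, $\ISCI$, goes back to Łukowski \cite{Luk}. Chlebowski and Leszczyńska-Jasion \cite{CL} gave it a Kripke semantics and a sequent calculus. Read from the root upwards, the identity rules of this calculus create new formulas, so proof search needs a bound on them. Such a bound is a delicate matter, since even symmetry and transitivity of $\equiv$ are obtained through equations between equations.

Tomczyk and Leszczyńska-Jasion \cite{TL} proposed a bound for a variant of the calculus, called $\SC$. They close the set of subformulas of $\phi$ under the operations of the identity rules, with the guard that no formula may be more complex than $\phi$. They state that these \emph{extended subformulas} suffice to prove every valid $\phi$, and base a decision procedure on this statement. We ask what the best possible guard is. With the size of a formula defined as its number of occurrences of atoms, the answers are as follows.
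\begin{enumerate}
\item If all equations up to a given size may be used, the optimal guard for formulas of size at most $n$ is $\frac74n$, up to an additive constant (Theorems \ref{upper} and \ref{lower}). This holds both in the language of \cite{TL} and after adding $\wedge$ and $\vee$.
\item If the closure conditions of \cite{TL} are kept and only the guard is raised, then in the language with $\wedge$ and $\vee$ the optimal guard is $\Theta(n\log n)$ (Theorem \ref{guard}).
\end{enumerate}
The first result gives a valid formula of size $18$ which the procedure of \cite{TL} rejects, and it also supplies a correct bound.

Decidability of $\ISCI$ is not in question: Galmiche, Gawek and Méry \cite{GGM} obtained it through a labelled calculus in which the identity rules are replaced by special ones. Later work treats automated proof search \cite{GHM24} and translations between labelled and label-free calculi \cite{GHM26}. For classical $\mathsf{SCI}$ there is a complexity-optimal labelled tableau procedure \cite{GHZ}. In first-order logic with equality, a related concern is the nonlengthening property \cite{PP}. We know of no earlier superlinear or sharp bound on the formulas needed by the identity rules of $\SC$. Our upper bounds use two familiar tools, a countermodel built from maximal unprovable sequents and ground completion \cite{Sny,BN}. The main work lies in carrying out completion within the size limit.

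\section{Intuitionistic Sentential Calculus with Identity}

\subsection{Language}

The language $\mathcal L$ of \cite{TL} has the connectives $\supset$ and $\equiv$. Its \emph{atoms} are the propositional variables and $\bot$. The language $\mathcal L^+$ also has $\wedge$ and $\vee$. Unless we say otherwise, our statements apply to either language, and $\otimes$ ranges over its binary connectives.

A formula $\alpha\equiv\beta$ is an \emph{equation} with \emph{sides} $\alpha$ and $\beta$. We write $sub(\phi)$ for the set of subformulas of $\phi$, and $\Eq(\phi)$ for the set of equations among them. The \emph{size} $|\phi|$ is the number of occurrences of atoms in $\phi$. Thus $|\alpha\otimes\beta|=|\alpha|+|\beta|$, and the complexity used in \cite{TL} is $|\phi|-1$. A \emph{context} $C$ is a formula with one hole, and $C[\alpha]$ is the result of filling the hole with $\alpha$.

\begin{defi}[extended subformulas with guard $k$]\label{exsub}
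The set $ex.sub_k(\phi)$ is the least set that includes $sub(\phi)$ and contains
\begin{enumerate}
\item with $\alpha$, the equation $\alpha\equiv\alpha$, if its size is at most $k$;
\item with $\alpha\equiv\beta$, the implications $\alpha\supset\beta$ and $\beta\supset\alpha$;
\item with $\alpha_1\equiv\beta_1$ and $\alpha_2\equiv\beta_2$, the equation $(\alpha_1\otimes\alpha_2)\equiv(\beta_1\otimes\beta_2)$, if its size is at most $k$.
\end{enumerate}
\end{defi}
\noindent The definition in \cite{TL} is the case $k=|\phi|$ for $\mathcal L$.

An equation \emph{holds} in a congruence on formulas if its sides are congruent. For a set $H$ of equations, $\sim_H$ is the least congruence in which all members of $H$ hold. No substitution for variables is involved. An \emph{$H$-conversion} is a sequence of formulas in which each step replaces one occurrence of a side of a member of $H$ by the other side. Thus $\alpha\sim_H\beta$ iff some $H$-conversion joins $\alpha$ and $\beta$.

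Over a fixed finite set of atoms, we order formulas by size and break ties lexicographically in prefix notation. This gives a well-order $\prec$ such that $\alpha\prec\beta$ implies $C[\alpha]\prec C[\beta]$. Hence any system of rewrite rules $\lambda\to\rho$ with $\lambda\succ\rho$ terminates and never increases size. Suppose also that $\rho$ and $C[\rho']$ have a common reduct whenever $C[\lambda']\to\rho$ and $\lambda'\to\rho'$ are rules. Then, by Newman's Lemma and the Critical Pair Lemma \cite{BN}, the system is \emph{convergent}: every formula has exactly one irreducible reduct, the $\prec$-least member of its class in the congruence generated by the rules.

\subsection{Kripke semantics}

By a \emph{structure} we mean an intuitionistic Kripke model in which equations are treated as additional variables. The semantics of \cite{TL} can be stated as follows.

\begin{defi}
A \emph{model} is a structure in which every world
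\begin{itemize}
\item[(M1)] forces each equation $\alpha\equiv\alpha$;
\item[(M2)] forces $\alpha\supset\beta$ and $\beta\supset\alpha$ if it forces $\alpha\equiv\beta$;
\item[(M3)] forces $(\alpha_1\otimes\alpha_2)\equiv(\beta_1\otimes\beta_2)$ if it forces $\alpha_1\equiv\beta_1$ and $\alpha_2\equiv\beta_2$.
\end{itemize}
A formula is \emph{valid} if all worlds of all models force it.
\end{defi}

If a world of a model forces $\alpha\equiv\beta$, then it forces $(\alpha\equiv\alpha)\equiv(\beta\equiv\alpha)$, and hence $\beta\equiv\alpha$. If it also forces $\beta\equiv\gamma$, then it forces $(\alpha\equiv\beta)\equiv(\alpha\equiv\gamma)$, and hence $\alpha\equiv\gamma$. This gives

\begin{fact}\label{cong}
The equations forced at a world of a model define a congruence.
\end{fact}

\section{Sequent Calculus}

In a sequent $\Gamma\Rightarrow\gamma$ the antecedent $\Gamma$ is a finite set, and commas denote unions. The axioms of $\SC$ are $\alpha,\Gamma\Rightarrow\alpha$ and $\bot,\Gamma\Rightarrow\gamma$. Its rules are
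\[
\frac{\alpha\supset\beta,\Gamma\Rightarrow\alpha\qquad \beta,\alpha\supset\beta,\Gamma\Rightarrow\gamma}{\alpha\supset\beta,\Gamma\Rightarrow\gamma}\,L_\supset
\qquad
\frac{\alpha,\Gamma\Rightarrow\beta}{\Gamma\Rightarrow\alpha\supset\beta}\,R_\supset
\]
\[
\frac{\alpha\equiv\alpha,\Gamma\Rightarrow\gamma}{\Gamma\Rightarrow\gamma}\,L^1_\equiv
\qquad
\frac{\alpha\equiv\beta,\alpha\supset\beta,\beta\supset\alpha,\Gamma\Rightarrow\gamma}{\alpha\equiv\beta,\Gamma\Rightarrow\gamma}\,L^2_\equiv
\]
\[
\frac{(\alpha_1\otimes\alpha_2)\equiv(\beta_1\otimes\beta_2),\alpha_1\equiv\beta_1,\alpha_2\equiv\beta_2,\Gamma\Rightarrow\gamma}{\alpha_1\equiv\beta_1,\alpha_2\equiv\beta_2,\Gamma\Rightarrow\gamma}\,L^3_\equiv
\]
For $\mathcal L^+$ we add the usual context-sharing rules for $\wedge$ and $\vee$, keeping the principal formula in the premises of the left rules. A proof of $\phi$ is a proof of $\Rightarrow\phi$.

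\begin{defi}
The \emph{width} of a proof is the greatest size of a formula in it. For a set $\E$ of equations, an \emph{$\E$-proof} is a proof in which the equations displayed in each application of an identity rule belong to $\E$. A proof of $\phi$ is \emph{$k$-restricted} if these equations belong to $ex.sub_k(\phi)$.
\end{defi}

Our lower bounds rest on a local form of correctness.

\begin{fact}\label{sound}
Suppose a structure satisfies, for $i=1,2,3$, those instances of {\rm(M$i$)} that correspond to applications of $L^i_\equiv$ in a given proof of $\phi$. Then all its worlds force $\phi$. This remains true if the proof uses cut.
\end{fact}
\noindent Indeed, by induction on the proof, a world that forces the antecedent of one of its sequents forces the succedent.

For the upper bounds we reduce completeness to a question about equations. Write $H\vdash_\E\alpha$ if $\alpha$ can be obtained from $H$ by the following rules:
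\begin{itemize}
\item[(ref)] infer $\alpha\equiv\alpha$, if it belongs to $\E$;
\item[(con)] from $\alpha_1\equiv\beta_1$ and $\alpha_2\equiv\beta_2$ infer $(\alpha_1\otimes\alpha_2)\equiv(\beta_1\otimes\beta_2)$, if all three belong to $\E$;
\item[(det)] from an equation belonging to $\E$ and one of its sides, infer the other side.
\end{itemize}

\begin{defi}
A finite set of equations $\E\supseteq\Eq(\phi)$ is \emph{sufficient} for $\phi$ if $H\vdash_\E G$ whenever $H\cup\{G\}\subseteq\Eq(\phi)$ and $G$ holds in $\sim_H$.
\end{defi}

\begin{lemma}\label{complete}
If $\phi$ is valid and $\E$ is sufficient for $\phi$, then $\phi$ has an $\E$-proof whose width is at most the greatest size of a member of $\E\cup\{\phi\}$.
\end{lemma}
\begin{proof}
Let $U$ consist of the subformulas of $\phi$, of the members of $\E$, and of the implications $\alpha\supset\beta$ and $\beta\supset\alpha$ for $\alpha\equiv\beta$ in $\E$. Here ``provable'' will mean having an $\E$-proof with all formulas in $U$. Suppose that $\Rightarrow\phi$ is unprovable.

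A \emph{world} is a set $\Gamma\subseteq U$ which, for some $\gamma\in U$, is maximal among the subsets of $U$ with $\Gamma\Rightarrow\gamma$ unprovable. Worlds are ordered by inclusion. The antecedent of an unprovable sequent over $U$ extends to a world, with the sequent remaining unprovable.

No world contains $\bot$. By maximality, a world already contains whatever $L_\wedge$ or a permitted identity rule would add to it, and it contains a disjunct of each of its disjunctions. In the same way, $L_\supset$ gives:
\begin{equation}\label{mp}
\text{if $\alpha\supset\beta\in\Gamma$ and $\Gamma\Rightarrow\alpha$ is provable, then $\beta\in\Gamma$.}
\end{equation}
In particular, worlds are closed under (ref), (con) and (det).

Let $\sim_\Gamma$ be the congruence generated by $\Gamma\cap\Eq(\phi)$. Define a structure in which $\Gamma$ forces the variables it contains and the equations that hold in $\sim_\Gamma$. Conditions (M1) and (M3) are immediate. We show by induction on $\theta\in sub(\phi)$ that
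\begin{itemize}
\item[(a)] if $\theta\in\Gamma$, then $\Gamma\Vdash\theta$;
\item[(b)] if $\Gamma\Vdash\theta$, then $\Gamma\Rightarrow\theta$ is provable.
\end{itemize}
For atoms both claims are clear. For equations, (a) is clear, and (b) holds because sufficiency gives $\theta\in\Gamma$. For $\wedge$ and $\vee$, use the closure properties above and the right rules.

Let $\theta=\alpha\supset\beta$. If $\theta\in\Gamma\subseteq\Gamma'$ and $\Gamma'\Vdash\alpha$, then $\Gamma'\Vdash\beta$ by (b), (\ref{mp}) and (a). If $\Gamma\Rightarrow\theta$ is unprovable, then so is $\Gamma'\Rightarrow\beta$ for some world $\Gamma'\supseteq\Gamma\cup\{\alpha\}$. This world forces $\alpha$ but not $\beta$, so $\Gamma\nVdash\theta$.

It remains to check (M2). The pairs $\alpha\sim_\Gamma\beta$ such that $\alpha$ and $\beta$ are forced at the same worlds above $\Gamma$ form a congruence. If $\alpha\equiv\beta$ is in $\Gamma\cap\Eq(\phi)$, then $\Gamma$ contains both implications, so this congruence contains $(\alpha,\beta)$ by (b), (\ref{mp}) and (a). It is therefore all of $\sim_\Gamma$, and the structure is a model. By (b), a world $\Gamma$ with $\Gamma\Rightarrow\phi$ unprovable does not force $\phi$, contrary to validity.
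\end{proof}

\section{Completeness, counterexample, optimal width}

\subsection{Completeness within width $\frac74|\phi|$}

Fix $\phi$ and $H\subseteq\Eq(\phi)$. In this subsection formulas are built from the atoms of $\phi$. Until Theorem \ref{upper}, \emph{sizes are divided by the size of $\phi$}, so that $|\phi|=1$.

Let $\E$ be the set of all equations of size at most $\frac74$, and call $\alpha$ \emph{derivable} if $H\vdash_\E\alpha$. Two formulas are \emph{linked} if either both or neither are derivable. A formula is \emph{small} if its size is at most $\frac34$, and \emph{large} otherwise.

\begin{fact}\label{replace}
Let $\theta'$ arise from $\theta$ by replacing disjoint occurrences of formulas $\lambda_i$ by formulas $\rho_i$, where each $\lambda_i\equiv\rho_i$ is derivable. If $|\theta|+|\theta'|\le\frac74$, then $\theta$ and $\theta'$ are linked.
\end{fact}
\noindent Indeed, (ref) and (con) yield $\theta\equiv\theta'$ without exceeding its size, and (det) applies. For a single replacement the orientation of the equation is immaterial, since being linked is symmetric.

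A congruence $\sim$ is \emph{tame} if it is generated by small derivable equations. Given such a congruence, let $\alpha^*$ be the $\prec$-least member of the class of $\alpha$. Put $\alpha^\circ=\alpha$ for atoms and $(\alpha\otimes\beta)^\circ=\alpha^*\otimes\beta^*$. Let $\mathcal R$ consist of the rules $\lambda\to\rho$ such that $\lambda\succ\rho$ and $\lambda\equiv\rho$ is small, is derivable and holds in $\sim$.

\begin{lemma}\label{small}
Let $\sim$ be tame. Then $\mathcal R$ is convergent and generates $\sim$. Moreover,
\begin{itemize}
\item[(i)] every small equation $\alpha\equiv\beta$ is linked with $\alpha^*\equiv\beta^*$;
\item[(ii)] if $\alpha^\circ\ne\alpha^*$, then $|\alpha^\circ|+|\alpha^*|\le\frac34$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\alpha\equiv\beta$ is small and derivable, then so is $\beta\equiv\alpha$, because Fact \ref{replace} links it with the smaller of $\alpha\equiv\alpha$ and $\beta\equiv\beta$. Hence $\mathcal R$ generates $\sim$.

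By the same fact, an $\mathcal R$-step in a side of a small equation yields a small equation linked with it. So if $C[\lambda']\to\rho$ and $\lambda'\to\rho'$ are rules, then $C[\rho']\equiv\rho$ is small and derivable. Either its sides coincide, or one rewrites to the other. This proves convergence, and (i) follows.

For (ii), $\alpha^\circ$ is reducible while its proper subformulas are not. Hence there is a rule $\alpha^\circ\to\rho$, and $|\alpha^*|\le|\rho|$.
\end{proof}

A large equation cannot in general be rewritten step by step, since one step may require size close to $2$. The next lemma passes to a small equation by a single simultaneous replacement.

\begin{lemma}\label{normal}
Let $\sim$ be tame, and let $e=(\alpha\equiv\beta)$ have size at most $1$.
\begin{itemize}
\item[(i)] If $\alpha^*\equiv\beta^*$ is small, then it is linked with $e$.
\item[(ii)] If $\alpha\sim\beta$, then $e$ is derivable.
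\end{itemize}
\end{lemma}
\begin{proof}
We prove both claims by induction on the size of $e$.

(i) Since $e^\circ$ is small, we can choose an innermost occurrence $\tau$, with $e=C[\tau]$, such that $C[\tau^\circ]$ is small. Let $\sigma$ be a proper subformula of $\tau$ with $\sigma^\circ\ne\sigma^*$. The choice of $\tau$ and Lemma \ref{small}(ii) give
\[
|e|-|\sigma|+|\sigma^\circ|>\tfrac34\ge|\sigma^\circ|+|\sigma^*|.
\]
Thus $|\sigma|+|\sigma^*|<|e|$, and $\sigma\equiv\sigma^*$ is derivable by the induction hypothesis. Replacing each outermost such $\sigma$ by $\sigma^*$ turns $\tau$ into $\tau^\circ$. By Fact \ref{replace}, $e$ is linked with $C[\tau^\circ]$. The latter is a small equation with sides congruent to $\alpha$ and $\beta$, so Lemma \ref{small}(i) applies.

(ii) Suppose $\alpha^\circ=\beta^\circ$. Then either $\alpha$ and $\beta$ are the same atom and (ref) applies, or they have the same main connective and congruent arguments, and we use the induction hypothesis and (con). Otherwise one of $\alpha^\circ,\beta^\circ$ differs from $\alpha^*=\beta^*$. Lemma \ref{small}(ii) gives $2|\alpha^*|\le\frac34$, and we conclude by (i) and (ref).
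\end{proof}

Next we admit one generator that need not be small.

\begin{lemma}\label{one}
Let $\Delta$ be a set of small derivable equations, let $F$ be a derivable equation of size at most $1$, and let $\approx$ be the congruence generated by $\Delta\cup\{F\}$.
\begin{itemize}
\item[(i)] An equation that holds in $\approx$ is derivable if it is small or is a subformula of $F$.
\item[(ii)] If $\approx$ is not tame, then $\beta\equiv\mu$ is derivable for some side $\beta$ of $F$ and some $\mu$ of least size in the $\approx$-class of $\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\approx$ is tame, use Lemma \ref{normal}(ii). Assume it is not. Let $\sim$ be generated by all small derivable equations that hold in $\approx$. The notation $^*$ and $\mathcal R$ will refer to this tame congruence.

The members of $\Delta$ hold in $\sim$, so $F$ does not. Name its sides $\alpha,\beta$ so that $\alpha^*\succ\beta^*$. If $F^\circ$ were small, it would be derivable by Lemma \ref{normal}(i), and would therefore hold in $\sim$. Hence $|\alpha^*|+|\beta^*|>\frac34$, and
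\begin{equation}\label{slack}
|\alpha^*|>\tfrac38,\qquad |\alpha|-|\alpha^*|<\tfrac14,\qquad |\beta|-|\beta^*|<\tfrac14.
\end{equation}

We claim that \emph{a small equation $C[\alpha^*]$, with the hole in one of its sides, is linked with $C[\beta^*]$}. By (\ref{slack}), $C[\alpha]$ and $C[\beta]$ have size at most $1$. Lemmas \ref{normal}(i) and \ref{small}(i) link them with $C[\alpha^*]$ and $C[\beta^*]$, respectively. Fact \ref{replace} links them with each other, because
\[
|C[\alpha]|+|C[\beta]|=|F|+2\bigl(|C[\alpha^*]|-|\alpha^*|\bigr)\le1+2\cdot\tfrac38=\tfrac74.
\]

Let $\mathcal R'=\mathcal R\cup\{\alpha^*\to\beta^*\}$. This system generates $\approx$. As $\alpha^*$ is $\mathcal R$-irreducible, the new rule overlaps only with rules of the form $C[\alpha^*]\to\rho$. For such a rule of $\mathcal R$, the claim shows that the small equation $C[\beta^*]\equiv\rho$ is derivable. It holds in $\approx$, hence in $\sim$, and so its sides have a common reduct. Thus $\mathcal R'$ is convergent.

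The formula $\mu=\beta^*$ is $\mathcal R'$-irreducible, so it is least in its $\approx$-class. Since $|\beta|+|\mu|\le|F|$, Lemma \ref{normal}(ii) gives (ii).

For (i), let $G=(\sigma\equiv\tau)$ hold in $\approx$. If $G$ is small, rewrite its sides by $\mathcal R'$ until they coincide. All equations on the way are small and linked, and the last is derivable by (ref).

The case $G=F$ is trivial, so let $G$ occur in a side $\theta$ of $F$. If $\sigma^*\equiv\tau^*$ is small, we have just shown that it is derivable, and Lemma \ref{normal}(i) applies. Otherwise it is larger than every left side of $\mathcal R$. Rewrite $\theta$ by $\mathcal R$, first turning $G$ into $\sigma^*\equiv\tau^*$. No later step can affect this occurrence, so
\[
|\sigma^*|+|\tau^*|\le|\theta^*|\le|\alpha^*|.
\]
Consequently $\sigma^*$ and $\tau^*$ are $\mathcal R'$-irreducible. Being $\approx$-congruent, they are equal, and Lemma \ref{normal}(ii) applies.
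\end{proof}

\begin{lemma}\label{main}
Every $G\in\Eq(\phi)$ that holds in $\sim_H$ is derivable.
\end{lemma}
\begin{proof}
We may assume that $G\notin H$ and, by Lemma \ref{normal}(ii), that $H$ has a large member. Large subformulas of $\phi$ occur only once and are nested. Let $F_1$ be the smallest large member of $H$, and let $F_2$ be the next one, if there is one.

If $F_2$ exists, one of its sides, $\pi$, contains $F_1$. The other side, $\rho$, has size less than $\frac14$. In each member of $H\cup\{G\}$ that properly contains $F_2$, replace $\pi$ by $\rho$. The result has size at most $1-|\pi|+|\rho|<\frac12$ and is linked with the original by Fact \ref{replace}. Its sides are congruent to the original sides modulo $F_2$.

We may therefore assume that $\sim_H$ is generated by $F_1$, by $F_2$ if it exists, and by a set $\Delta$ of small derivable equations, and that:
\begin{itemize}
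\item each member of $\Delta$ is a proper subformula of $F_1$ or has size less than $\frac12$;
\item $G$ is a subformula of $F_1$, or has size less than $\frac12$, or is a subformula of $\phi$ properly containing $F_1$. In the last case $G$ is a subformula of $\pi$ if $F_2$ exists.
\end{itemize}
Let $\approx$ be generated by $\Delta\cup\{F_1\}$. Suppose first that it is tame. If $F_2$ does not exist, apply Lemma \ref{normal}(ii). If it does, apply Lemma \ref{one}(i) to $F_2$ and a set of small derivable generators of $\approx$.

Now suppose that $\approx$ is not tame. Take $\beta$ and $\mu$ from Lemma \ref{one}(ii), and let $\alpha$ be the other side of $F_1$.

\emph{Case 1: $|F_1|\ge2|\mu|+\frac14$.} Then $|F_1|+2|\mu|\le\frac74$, so $\alpha\equiv\mu$ is linked with $\beta\equiv\mu$ and is derivable. In $F_2$ if it exists, and in $G$ if it properly contains $F_1$, replace both sides of $F_1$ by $\mu$. This lowers the size by at least $\frac14$. The results are thus small, and Fact \ref{replace} links them with the originals. The $\approx$-classes of their sides are unchanged. Now $F_1$ is the only large generator, and Lemma \ref{one}(i) applies.

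\emph{Case 2: $|F_1|<2|\mu|+\frac14$.} Then $|\mu|>\frac14$. Each side of $F_1$ has size at least $|\mu|$, so each has size less than $|\mu|+\frac14<2|\mu|$.

Call an equation \emph{marked} if both its sides are $\approx$-congruent to $\mu$. Its size is then at least $2|\mu|>\frac12$, so no marked equation occurs in $\alpha$, in $\beta$ or in a member of $\Delta$. The only marked subformula of $\phi$ is $F_1$, since an equation disjoint from $F_1$ or properly containing it has a side of size less than $\frac14$.

Let $d(\theta)$ be the least depth at which a marked equation occurs in $\theta$, and put $d(\theta)=\infty$ if none occurs. A step of a $(\Delta\cup\{F_1\})$-conversion does not change the set of positions of marked equations. Hence
\begin{equation}\label{depth}
\theta\approx\theta'\quad\text{implies}\quad d(\theta)=d(\theta').
\end{equation}

We show that $G$ holds in $\approx$. This needs proof only when $F_2$ exists. Write $\pi=\pi_1\otimes\pi_2$, and call a formula \emph{safe} if none of its subformulas is $\approx$-congruent to $\pi$. By (\ref{depth}), formulas without marked subformulas are safe. So are the proper subformulas of $\pi$, on which $d$ is either infinite or less than $d(\pi)$. In particular $\rho$, $\pi_1$, $\pi_2$ and the sides of all members of $\Delta\cup\{F_1,G\}$ are safe.

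In the algebra of formulas modulo $\approx$, change the value of $\otimes$ at the single pair $([\pi_1],[\pi_2])$ to $[\rho]$. Interpret each atom by its own class. Every safe formula still evaluates to its own class, while $\pi$ evaluates to $[\rho]$. So all of $\Delta\cup\{F_1,F_2\}$ holds in the kernel of this evaluation, and hence so does $G$. As the sides of $G$ are safe, $G$ holds in $\approx$.

Finally, $G$ cannot properly contain $F_1$, for then $d$ would be finite on one of its sides and infinite on the other. So Lemma \ref{one}(i) applies.
\end{proof}

Thus $\E$ is sufficient for $\phi$. We return to unscaled sizes. Lemma \ref{complete} yields

\begin{theo}\label{upper}
Every valid formula $\phi$ has a proof in $\SC$ of width at most $\frac74|\phi|$.
\end{theo}

\begin{coro}\label{repair}
If closure under subformulas is added to Definition \ref{exsub}, then every valid $\phi$ has a $k$-restricted proof for $k=\lfloor\frac74|\phi|\rfloor$.
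\end{coro}
\begin{proof}
The enlarged set is finite. It contains every reflexive equation of size at most $k$ over the atoms of $\phi$, and it is closed under (det) and under (con) up to size $k$. The derivations of Lemma \ref{main} therefore stay inside it, so its equations form a sufficient set.
\end{proof}

\subsection{Counterexample}

For $m\ge1$ let $T$ be the formula $q\supset(q\supset\cdots(q\supset q)\cdots)$ with $m$ occurrences of $q$. Put
\[
X=(T\supset p),\qquad D=(T\equiv T),\qquad Y=(T\equiv D),
\]
\[
\phi_m\;=\;p\supset\Bigl(\bigl(p\equiv(X\equiv Y)\bigr)\supset\bigl(p\equiv(p\equiv p)\bigr)\Bigr).
\]
This formula of $\mathcal L$ contains four copies of $T$ and has size $4m+6$.

\begin{fact}
The formula $\phi_m$ is valid.
\end{fact}
\begin{proof}
A world that forces $p$ and $p\equiv(X\equiv Y)$ forces $X\equiv Y$ and $X$, and hence $Y$. In the congruence of Fact \ref{cong} we have $T\sim D$. It follows that $X\sim Y\sim D\sim T$, and then $p\sim(X\equiv Y)\sim D\sim T$. Therefore $(p\equiv p)\sim D\sim p$.
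\end{proof}

The \emph{weight} $\|\theta\|$ is the number of occurrences of $T$ in $\theta$. These are disjoint, so $|\theta|\ge m\|\theta\|$. We shall refute $\phi_m$ in a structure that respects the identity rules up to weight $6$.

Let $r(D)=T$ and $r(X\equiv X)=p$, and let $r$ fix all other formulas. Define the \emph{value} $\val\theta$ by
\[
\val\theta=\theta\text{ for atoms},\qquad \val Y=X,\qquad \val{\alpha\otimes\beta}=r(\val\alpha\otimes\val\beta)\text{ if }\alpha\otimes\beta\ne Y.
\]

\begin{fact}\label{values}
If $\|\theta\|\le1$, then $\val\theta=\theta$. If $\|\theta\|\le2$ and $\val\theta=T$, then $\theta\in\{T,D\}$.
\end{fact}
\begin{proof}
The first claim holds because $Y$, $D$ and $X\equiv X$ have weight at least $2$. The value of an equation is an equation or one of $X,T,p$, so it is never a proper subformula of $T$. By induction, a formula whose value is a proper subformula of $T$ equals that value. Hence a formula of value $T$ is either $T$ or an equation whose sides both have value $T$. By the first claim such sides have positive weight, and they equal $T$ if their weight is $1$.
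\end{proof}

An equation is \emph{regular} if its sides have the same value. It is \emph{exceptional} if its sides are, in either order, $C[Y]$ and $C[Z]$, where $Z\in\{D,\,D\equiv T\}$ and $T$ does not occur in the context $C$. An exceptional equation has weight at least $5$. Its sides have weight at least $2$ and have the values $C[X]$ and $C[T]$.

Let $\mathcal M$ be the structure with one world in which all variables are true and the true equations are exactly the regular and the exceptional ones. It satisfies (M1). It refutes $\phi_m$, because $p\equiv(X\equiv Y)$ is regular, whereas $p\equiv(p\equiv p)$ is neither regular nor exceptional.

\begin{lemma}\label{six}
$\mathcal M$ satisfies all instances of {\rm(M2)} and {\rm(M3)} whose equations have weight at most $6$.
\end{lemma}
\begin{proof}
(M3) Let $\alpha_1\equiv\beta_1$ and $\alpha_2\equiv\beta_2$ be true. Put $\alpha=\alpha_1\otimes\alpha_2$ and $\beta=\beta_1\otimes\beta_2$, and assume $\|\alpha\|+\|\beta\|\le6$.

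If one of the two given equations is exceptional, the other has weight at most $1$ and is regular. By Fact \ref{values} its sides are identical, and so they have weight $0$. Then $\alpha\equiv\beta$ is exceptional.

If both are regular, then so is $\alpha\equiv\beta$, unless exactly one of $\alpha,\beta$ is $Y$. Say $\alpha=Y$. Then $\val{\beta_1}=\val{\beta_2}=T$ and $\|\beta_1\|+\|\beta_2\|\le3$. By Fact \ref{values}, $\beta$ is $D$ or $D\equiv T$, so $\alpha\equiv\beta$ is exceptional.

(M2) Let $u$ be the classical valuation that makes all variables true, and makes an equation true iff its sides are identical. We have $u(T)=u(X)=1$ and $u(r(\theta))=u(\theta)$. Also, $Y$ is regular. By induction, a formula $\theta$ without exceptional subformulas has the truth value $u(\val\theta)$ in $\mathcal M$.

Let $\alpha\equiv\beta$ be true and of weight at most $6$. Suppose that one side, say $\alpha$, has an exceptional subformula $e$. Then $\|\beta\|\le1$, so $\alpha\equiv\beta$ is regular and $\val\alpha=\beta$. The value $\val e$ is an equation with distinct sides $C[X]$ and $C[T]$, so it is not a subformula of $D$ or of $X\equiv X$. Nor is $e$ a subformula of $Y$. Hence $\val e$ remains a subformula of $\val\alpha=\beta$. This is impossible, as $\val e$ has weight $2$.

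It thus suffices to show that $u(\val\alpha)=u(\val\beta)$. For a regular equation this is trivial. For an exceptional one we need $u(C[X])=u(C[T])$, which follows by induction on $C$. Indeed, $u(X)=u(T)$, and an equation above the hole contains $T$ in exactly one side, so it is false under $u$ in both cases.
\end{proof}

By Fact \ref{sound} and Lemma \ref{six}, every proof of $\phi_m$ contains a formula of weight at least $7$. Taking $m=\lfloor(n-6)/4\rfloor$, we obtain

\begin{theo}\label{lower}
Every proof of $\phi_m$ in $\SC$, with or without cut, has width at least $7m$. Hence for each $n\ge10$ some valid formula of $\mathcal L$ of size at most $n$ requires width at least $\frac74n-16$.
\end{theo}

\begin{coro}
The calculus $\SC$ is incomplete when restricted to the extended subformulas of \cite{TL}.
\end{coro}
\begin{proof}
Read upwards, only $L^1_\equiv$ and $L^3_\equiv$ can increase the greatest size of a formula. If the equations they introduce have size at most $|\phi_3|=18$, a derivation of $\phi_3$ has width $18$. A proof needs width at least $21$.
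\end{proof}

In the countermodel construction of \cite{TL}, an assignment is extended to equations of arbitrary size, but (M2) is not verified for the extension. The corollary shows that the argument cannot be completed with the original guard.

\section{Raising the guard alone}

The set $ex.sub_k(\phi)$ need not be closed under subformulas. An equation obtained by (det) may therefore be unavailable to $L^3_\equiv$, and the reasoning behind it may have to be repeated inside each context where it is needed. The relevant measure is then the \emph{space} of a conversion, that is, the greatest size of a formula in it. This is analogous to the space of a derivation in a group presentation \cite{Ol}. Logarithms below are to base $2$.

\subsection{A sufficient guard}

\begin{lemma}\label{space}
Let $|\phi|=n$ and $H\subseteq\Eq(\phi)$. Any two $\sim_H$-congruent subformulas of $\phi$ are joined by an $H$-conversion of space at most $3n+2n\log n$.
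\end{lemma}
\begin{proof}
Members of $H$ may be nested, so we first shorten them. Define $\theta^\flat$ for $\theta\in sub(\phi)$ as follows. Atoms are unchanged. If $\theta\in H$, choose a side $\beta$ of least size and put $\theta^\flat=(\beta^\flat\equiv\beta^\flat)$. Otherwise put $(\alpha\otimes\beta)^\flat=\alpha^\flat\otimes\beta^\flat$. By induction, there is an $H$-conversion from $\theta$ to $\theta^\flat$ that never increases size.

Let $H^\flat=\{\alpha^\flat\equiv\beta^\flat:(\alpha\equiv\beta)\in H\}$. Another induction gives $\theta\sim_{H^\flat}\theta^\flat$. Thus $H^\flat$ generates $\sim_H$.

Consider an occurrence in $\phi$ of a member $\alpha\equiv\beta$ of $H$. Each outermost member of $H$ properly inside it contributes to $|\alpha^\flat|+|\beta^\flat|$ at most twice the size of its chosen side. Each remaining atom contributes $1$. When we sum over all occurrences, each contribution is counted at most once. An occurrence of an atom lies in at most $\log n$ chosen sides, since the size at least doubles on leaving each of them. So the sizes of the members of $H^\flat$ sum to at most $n+2n\log n$.

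Say that a set of equations has \emph{excess} $x$ if the sides $\alpha,\beta$ of each member are joined by an $H$-conversion of space at most $\max(|\alpha|,|\beta|)+x$. The set $H^\flat$ has excess $n$. Starting from it, apply the following operations as long as possible:
\begin{itemize}
\item delete a reflexive equation;
\item if one equation has sides $\lambda\succ\rho$, replace an occurrence of $\lambda$ in a side of another equation by $\rho$.
\end{itemize}
The process terminates because $\prec$ is a well-order, and it preserves the congruence. A replacement lowers the total size by at least $|\lambda|-|\rho|$. It raises the excess by at most $|\lambda|-|\rho|$, as we see by concatenating the conversion between $C[\rho]$ and $C[\lambda]$ with the conversion for the old equation.

The final set therefore has excess $2n+2n\log n$. Oriented by $\succ$, it has no overlaps between distinct rules, so it is convergent. Congruent subformulas of $\phi$ rewrite to a common formula through formulas of size at most $n$. Expanding each step into an $H$-conversion gives the bound.
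\end{proof}

\begin{coro}\label{gupper}
Every valid formula of size $n$ has a $k$-restricted proof for each $k\ge8n+4n\log n$.
\end{coro}
\begin{proof}
Call the formula $\phi$. We check that the equations in $ex.sub_k(\phi)$ form a sufficient set. Let $\sigma\equiv\tau$ in $\Eq(\phi)$ hold in $\sim_H$, and take a conversion $\sigma=\sigma_0,\dots,\sigma_s=\tau$ from Lemma \ref{space}. The formulas $\sigma_i\equiv\tau$ and $\sigma_{i+1}\equiv\tau$ are, in some order, the sides of an equation $C[\alpha]\equiv C[\beta]$ of size at most $k$, with $\alpha\equiv\beta$ in $H$. This equation is obtained by (ref) and (con) inside $ex.sub_k(\phi)$. Starting from $\tau\equiv\tau$, we reach $\sigma\equiv\tau$ by (det). Now apply Lemma \ref{complete}.
\end{proof}

\subsection{A matching example}

We now work in $\mathcal L^+$. The example nests equations in a balanced tree, so that one occurrence of an atom contributes to the space at logarithmically many levels.

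Let $d\ge6$ and $m=2^d$. The \emph{nodes} are the binary words of length at most $d$, with root $\varepsilon$. The leaves are identified, from left to right, with $0,\dots,m-1$. Let $\ell(u)$ be the leftmost leaf at or below $u$. For each $1\le i<m$ there is exactly one inner node $v_i$ with $\ell(v_i1)=i$. Let $t_i$ be the number of leaves at or below $v_i1$. Each level of inner nodes contributes $m/2$ to $\sum_it_i$, so
\begin{equation}\label{sum}
\textstyle\sum_{i=1}^{m-1}t_i=dm/2.
\end{equation}

Take distinct variables $z$, $x_i$, $y_i$ for $0\le i\le m$, and $y_v$, $a_v$ for inner nodes $v$. For a leaf $i$ put $X_i=x_i$. For an inner node $v$ put
\begin{gather*}
A_v=X_{v0}\wedge a_v,\qquad B_v=X_{v1}\supset a_v,\qquad X_v=(A_v\equiv B_v),\\
A'_v=y_{v0}\wedge a_v,\qquad B'_v=y_{v1}\supset a_v.
\end{gather*}
Let $\Theta$ consist of $x_0\equiv y_0$, $x_1\equiv y_1$ and the equations
\[
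y_v\equiv(A'_v\equiv A'_v),\qquad x_{i+1}\equiv(A'_{v_i}\supset z),\qquad y_{i+1}\equiv(B'_{v_i}\supset z)
\]
for inner $v$ and $1\le i<m$. Put $H=\Theta\cup\{X_v:v\text{ inner}\}$ and $G=(x_m\equiv y_m)$.

List the inner nodes as $u_1,\dots,u_{m-1}$, with parents before children. Put $b_j=a_{u_j}$ for $j<m$, and $b_m=G$. Let $\psi_d$ be the iterated implication whose consequent is $b_1$ and whose antecedents are $X_\varepsilon$, the members of $\Theta$, and the formulas
\[
P_j=(b_j\supset b_{j+1})\supset b_j\qquad(1\le j<m).
\]
Then $|X_\varepsilon|=3m-2$ and $|\psi_d|\le19m$. Every member of $\Eq(\psi_d)$ is reflexive or belongs to $H\cup\{G\}$.

\begin{lemma}\label{valid}
We have $x_i\sim_Hy_i$ for all $i\le m$, and $\psi_d$ is valid.
\end{lemma}
\begin{proof}
If $x_{\ell(u)}\sim_Hy_{\ell(u)}$, then $X_u\sim_Hy_u$. This follows by induction on the height of $u$, since for inner $u$ we get
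\[
X_u\sim_H(A_u\equiv A_u)\sim_H(A'_u\equiv A'_u)\sim_Hy_u.
\]
Suppose that $1\le i<m$ and $x_j\sim_Hy_j$ for all $j\le i$. For $v=v_i$ we have $\ell(v0)<\ell(v1)=i$. Hence $A'_v\sim_HA_v\sim_HB_v\sim_HB'_v$, and so $x_{i+1}\sim_Hy_{i+1}$. This proves the first claim.

Suppose a world $w_1$ of a model forces the antecedents of $\psi_d$ but not $b_1$. We find worlds $w_1\le\dots\le w_m$ such that $w_j$ does not force $b_j$, but forces $X_{u0}$ and $X_{u1}$ for each $u\in\{u_1,\dots,u_{j-1}\}$.

Given $w_j$ with $j<m$, let $v=u_j$. The world $w_j$ forces $X_v$ but not $a_v$, so it forces neither $A_v$ nor $B_v$. Thus some $w'\ge w_j$ forces $X_{v1}$ but not $a_v$. Since $w'$ forces $P_j$, some $w_{j+1}\ge w'$ forces $a_v$ but not $b_{j+1}$. This world forces $B_v$, hence $A_v$, and hence $X_{v0}$.

In the end $w_m$ forces all of $H$ but not $G$. This contradicts the first claim and Fact \ref{cong}.
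\end{proof}

To control conversions, we give each formula a \emph{sort}. The variables $x_i,y_i$ have sort $N_i$, the variable $y_v$ has sort $N_v$, and the variables $a_v,z$ are their own sorts. Sorts of compound formulas are computed by
\[
N_{v0}\wedge a_v=K_v,\quad N_{v1}\supset a_v=K_v,\quad (K_v\equiv K_v)=N_v,\quad K_{v_i}\supset z=N_{i+1}.
\]
All other atoms and combinations have the sort $\star$. The two sides of each member of $H$ have the same sort, and it is not $\star$. So $H$-conversions preserve sorts, and a step at a given position must use a member of $H$ whose sides have the sort found there.

\begin{lemma}\label{big}
Every $H$-conversion from $x_m$ to $y_m$ has space greater than $dm/2$.
\end{lemma}
\begin{proof}
Let $S_i$ be the least space of a conversion from $x_i$ to $y_i$, and put $M_i=\min_{i\le j\le m}S_j$. Fix $1\le i<m$, and let $v=v_i$ and $u=v1$. We first show that
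\begin{equation}\label{skeleton}
\text{every conversion from $X_u$ to $y_u$ has space at least $M_i+t_i-1$.}
\end{equation}

Define \emph{skeletons}, which are formulas with labelled holes. For a leaf $j$, the only $j$-skeleton is a hole labelled $j$. For an inner node $s$, an $s$-skeleton is an equation each of whose sides is either $Q\wedge a_s$ with $Q$ an $s0$-skeleton, or $Q\supset a_s$ with $Q$ an $s1$-skeleton. A $u$-skeleton has $t_i$ holes, and all their labels are at least $i$.

Consider a conversion that starts at $X_u$ and has space less than $M_i+t_i-1$. Whenever one of its formulas is a filled $u$-skeleton, each filling has size less than $M_i$. We claim that all its formulas are filled $u$-skeletons in which each hole labelled $j$ holds a formula reachable from $x_j$ in space less than $M_i$. Note that such a formula is not $y_j$, because $S_j\ge M_i$.

The claim is true of $X_u$, and a step inside a filling preserves it. A step at a skeleton position of sort $K_s$ exchanges $A_s$ and $B_s$, which also preserves it. No step applies to $a_s$. A step at a skeleton position of sort $N_s$, with $s$ inner, would require the subformula there to be $A'_s\equiv A'_s$. Then $y_{s0}$ would be a filled $s0$-skeleton. This is impossible if $s0$ is inner, and has just been excluded if $s0$ is a leaf. The claim follows. For the same two reasons the conversion never reaches $y_u$, which proves (\ref{skeleton}).

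Now take a conversion from $x_{i+1}$ to $y_{i+1}$. Between its last visit to $x_{i+1}$ and the next visit to $y_{i+1}$, it converts $A'_v\supset z$ into $B'_v\supset z$ with no step at the root. It thus converts $A'_v$ into $B'_v$ in the left argument. The main connectives of these two formulas differ, so this inner conversion has steps at its root, and the last of them produces $B_v$. After that step, $X_u$ is converted into $y_u$ in the left argument of $B_v$. By (\ref{skeleton}),
\[
S_{i+1}\ge(M_i+t_i-1)+2>M_i+t_i.
\]
This holds for all $1\le i<m$. In particular $S_{j+1}>M_j\ge M_i$ for $i\le j<m$, so $M_i=S_i$. Hence $S_{i+1}>S_i+t_i$, and (\ref{sum}) completes the proof.
\end{proof}

\begin{lemma}\label{noproof}
For $k=dm/2$, the formula $\psi_d$ has no proof in which all equations introduced by $L^3_\equiv$ belong to $ex.sub_k(\psi_d)$.
\end{lemma}
\begin{proof}
Write $\alpha\simeq\beta$ if $\alpha=\beta$ or some $H$-conversion of space at most $k$ joins them. This is an equivalence relation. It relates the sides of each member of $H$, since $k\ge3m$. By Lemma \ref{big}, it does not relate the sides of $G$.

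Define a structure on the chain $1<\dots<m$. An equation $\alpha\equiv\beta$ is forced everywhere if $\alpha\simeq\beta$, and nowhere otherwise. The variable $a_{u_j}$ is forced exactly at the worlds greater than $j$. All other variables are forced everywhere.

For $j<m$, the world $j+1$ forces $b_j$ but not $b_{j+1}$. So $b_j\supset b_{j+1}$ fails wherever $b_j$ fails, and $P_j$ is forced everywhere. The world $1$ therefore refutes $\psi_d$. By Fact \ref{sound}, it remains to check the relevant instances of (M1)--(M3). Condition (M1) is clear.

(M2) The sides of each member of $H$ are forced at the same worlds. Indeed, $A_v$ and $B_v$ are forced exactly where $a_v$ is, and the sides of members of $\Theta$ are forced everywhere. By induction on the context, two formulas of size at most $k$ that differ by one step are forced at the same worlds. When the step lies in a side of an equation, this holds because that side stays in its $\simeq$-class. Hence (M2) holds in full.

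(M3) Let $\alpha_1\simeq\beta_1$ and $\alpha_2\simeq\beta_2$, and let $e=\bigl((\alpha_1\otimes\alpha_2)\equiv(\beta_1\otimes\beta_2)\bigr)$ belong to $ex.sub_k(\psi_d)$. If $e\in\Eq(\psi_d)$, then it is forced, as $e\ne G$. Otherwise $|e|\le k$.

By induction on Definition \ref{exsub}, the right side of $e$ arises from its left side by replacing disjoint occurrences of left sides of members of $H\cup\{G\}$ by the corresponding right sides. If $G$ is not used, we perform these replacements one at a time. This gives an $H$-conversion of space at most $|e|$, so $e$ is forced.

If $G$ is used, then for some $i\in\{1,2\}$ the formulas $\alpha_i$ and $\beta_i$ have $x_m$ and $y_m$, respectively, at the same position. All positions strictly above it have sort $\star$, and they keep this sort throughout a conversion, so no step takes place there. The conversion witnessing $\alpha_i\simeq\beta_i$ thus restricts to one from $x_m$ to $y_m$ of space at most $k$. This contradicts Lemma \ref{big}.
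\end{proof}

Given a sufficiently large $n$, choose the greatest $d$ with $19\cdot2^d\le n$. Lemmas \ref{valid} and \ref{noproof}, together with Corollary \ref{gupper}, yield

\begin{theo}\label{guard}
Let $g(n)$ be the least $k$ such that every valid formula of $\mathcal L^+$ of size at most $n$ has a $k$-restricted proof. Then $g(n)=\Theta(n\log n)$. The lower bound is attained by formulas that use only $\supset$, $\wedge$ and $\equiv$.
\end{theo}

\section{Final remarks}

The extended subformula property of $\SC$ becomes true after two changes: closing the set under subformulas, and raising the guard from $|\phi|$ to $\frac74|\phi|$. No smaller factor works. Since the structure behind Theorem \ref{lower} has a single world, adding classically sound propositional rules would not lower the factor either.

Without the first change, no linear guard suffices once conjunction is present. Our example uses conjunction to extract the equations nested in both sides of an identity. For $\mathcal L$ with Definition \ref{exsub} unchanged, we have shown only that the least guard lies between $\frac74n-O(1)$ and $O(n\log n)$. We leave open whether it is linear.

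\end{document}
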